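# Tangential Boundary Searches and Rare Failure Probabilities of Convex Regions under Elliptical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric method is given for estimating and minimizing the failure probability of a design to relative accuracy. The feasible region is convex, the parameter variations are elliptically contoured (for example, normal), and a simulator returns one violated linear inequality at each infeasible point. The method rests on an isoperimetric inequality, valid for every convex region. It bounds the failure probability missed by a polyhedral model in terms of the chance that a random tangential search ends outside the region. If the simulator's answers come from $m$ inequalities that define the region, one of which is known initially, then $O(m^2\varepsilon^{-1}\log(m/\eta))$ simulations give relative accuracy $\varepsilon$ with probability $1-\eta$. This bound depends on neither the dimension nor the failure probability. For bounded nonlinear regions and normal variations, near-optimal centering is obtained with $m$ replaced by a packing number. Lower bounds show that neither the dependence on the region's complexity nor the elliptical symmetry can simply be dropped.

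**Keywords:** design centering, yield optimization, normed distance, rare events, boundary search, isoperimetric inequality

## 1. Introduction

Manufacturing variations cause some copies of a circuit to miss their specifications, and design centering seeks the nominal parameters for which this happens least often. When the yield is close to one, the quantity of interest is the failure probability $\delta$, and it is needed to relative accuracy.

There are two main approaches. The statistical approach samples the variations, and in its plain form needs about $1/\delta$ simulations to see one failure. The geometric approach locates the important parts of the boundary of a convex feasible region. It uses either a polytope approximation (Director et al., 1978; Sapatnekar et al., 1994) or distances in the norm determined by the parameter distribution (Brayton et al., 1980; Antreich et al., 1994). Hassan (2003) computed these normed distances by an iterative boundary search and analysed its local convergence. He then assessed the resulting centers by Monte Carlo at several multiples of the covariance matrix. This leaves open whether boundary searches can themselves establish the yield. A search can miss the nearest boundary point, and even the exact normed distance does not determine $\delta$.

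The same difficulty appears in rare-event simulation. For a polyhedron whose inequalities are all given, the estimator of Karp and Luby (1983) has a cost independent of $\delta$ (Owen et al., 2019). For a region known only through a simulator, recent methods assume a unique nearest failure point (Wang et al., 2026), explore heuristically for several (Kinnear and DiazDelaO, 2026), or give conservative bounds under monotonicity (Arief et al., 2021). Bhattacharyya et al. (2023) learn a polytope from an optimization oracle in Hausdorff distance, but the exponent in their query bound grows with the required precision. For general convex bodies, even the inradius cannot be approximated well with polynomially many queries (Brieden et al., 2001).

In this paper it is shown that boundary searches can certify the failure probability, however small it is. Take a polyhedron $T$ whose facets touch a ball of radius $\beta$ about the nominal point. From each point of contact, move along the facet in a random direction until the facet ends. Theorem 3.1 states that, if the expected number of infeasible end points is at most $\varepsilon/2100$, then

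$$\Pr(\xi\in T\setminus R)\le \varepsilon\,\Pr(\xi_1>\beta).$$

Here $R$ is any closed convex region, $\xi$ is any spherically symmetric variation, $\varepsilon\le 1/8$, and three of the normals of $T$ are required to sum to zero. The hypothesis concerns events of ordinary size, while the conclusion controls arbitrarily rare ones.

For a region defined by $m$ hidden inequalities, this leads to relative-error estimation and minimization of $\delta$ with $O(m^2\varepsilon^{-1}\log(m/\eta))$ simulations. To my knowledge, no bound polynomial in $m$ and independent of $\delta$ was previously available in unrestricted dimension.

Several ingredients are classical. The use of spherical isoperimetry to compare the measures of dilates of a convex set goes back to Landau and Shepp (1970). The new step is to confine this comparison to the failures that the model misses, and to charge the loss at the interface to the tangential searches. The outer loop is the cutting-plane method of Kelley (1960), with a stopping rule of the kind used by Angluin (1988).

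Section 2 formulates the problem, and Section 3 proves the inequality. Section 4 gives the search technique, which is applied to design centering in Section 5. Examples and lower bounds are given in Section 6.

## 2. Normed distances and high-yield design

Let $n\ge2$. The manufactured parameter vector is $x+C^{1/2}\xi$, where $x\in\mathbb R^n$ is the nominal point and $C$ is a known positive definite matrix. The vector $\xi$ is a *spherical noise*: its law is invariant under orthogonal maps, and $\Pr(\xi=0)=0$. This covers normal laws, multivariate Student laws and uniform laws on ellipsoids. After a linear change of variables we take $C=I$, so that the norm $\sqrt{y^TC^{-1}y}$ becomes the Euclidean norm $|y|$.

The feasible region $R$ is closed and convex. For $x\in R$, the normed distance $\beta_R(x)$ is the radius of the largest ball about $x$ contained in $R$. For a closed set $K$ put

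$$\delta_K(x)=\Pr(x+\xi\notin K),\qquad \Psi(s)=\Pr(\xi_1>s). \tag{1}$$

The yield is $1-\delta_R(x)$. Every hyperplane has probability zero, so $\Psi(0)=1/2$ and $\delta_K$ is continuous when $K$ is a polyhedron.

A *simulation* at $y$ reports whether $y\in R$. If $y\notin R$, it also returns an inequality $u^Tz\le b$, with $|u|=1$, that holds on $R$ and fails at $y$. For convex specifications $f_j\le0$, the linearization of a violated $f_j$ supplies such an inequality. We assume that one infeasible point has already been simulated. Arithmetic is exact, and cost means the number of further simulations.

The region is called *$m$-polyhedral* if it is defined by $m$ inequalities and every inequality returned is one of them. The simulator may choose among the violated ones by any rule. This is the situation when a performance is the worst of many affine responses and only the active response is reported. The value of $m$ need not be known.

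A *model* is an explicitly known polyhedron $P$. For a model and a nominal point $x$, write

$$P=\{y:u_i^Ty\le b_i,\ i=1,\dots,k\},\qquad \beta=\min_i\,(b_i-u_i^Tx), \tag{2}$$

where $|u_i|=1$. Then

$$\Psi(\beta)\le\delta_P(x)\le k\Psi(\beta). \tag{3}$$

Evaluating $\delta_P(x)$ requires no simulation. For normal noise, $N$ importance samples give an unbiased estimate with coefficient of variation at most $\sqrt{(k-1)/N}$ (Owen et al., 2019, Corollary 1). The problem is therefore to find a model for which $\delta_P(x)$ is provably close to $\delta_R(x)$.

## 3. Mathematical basis for certifying the yield

In this section the nominal point is the origin. Let $S$ be the unit sphere, with its geodesic distance and uniform probability measure $\sigma$. Let $U\subset S$ be a finite set containing three vectors whose sum is zero. For $\beta>0$ define

$$T=\{y:u^Ty\le\beta\ \text{ for all }u\in U\}. \tag{4}$$

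For $u\in U$, choose a unit vector $v\perp u$ uniformly at random. The *tangential search* from $u$ ends at $Z_u$, the last point of $T$ on the ray $\{\beta u+sv:s\ge0\}$. This point exists almost surely. Indeed, $v$ is almost surely not orthogonal to the plane of the three distinguished vectors, and it then has a positive inner product with one of them.

Let $d(y)$ be the geodesic distance from $y\in S$ to $U$. The three distinguished vectors ensure that $d\le\pi/2$. The segment from $\beta u$ to $Z_u$ consists of the points $\beta y(t)/\cos t$, where

$$y(t)=u\cos t+v\sin t,\qquad 0\le t\le\tau(u,v).$$

Call this curve on $S$ the *arc* $\Gamma(u,v)$. It is exactly the part of the meridian from $u$ on which $u$ is a nearest point of $U$. In particular, $d(y(t))=t$ on the arc.

For $t>0$ put

$$\rho(t)=\frac{\sin^{n-2}\big(\min(t,\pi/2)\big)}{\int_0^\pi\sin^{n-2}s\,ds},\qquad V(t)=\int_0^t\rho(s)\,ds,$$

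and let $V(t)=0$ for $t\le0$. For $t\le\pi/2$, $V(t)$ is the measure of a cap of radius $t$. The function $\rho$ is nondecreasing and log-concave, so its integral $V$ is log-concave (Prékopa, 1973). Polar coordinates in the Voronoi cells of $U$ give, for measurable $F\ge0$,

$$\int_SF\,d\sigma=\sum_{u\in U}\mathbb E_v\int_0^{\tau(u,v)}F(y(t))\,\rho(t)\,dt. \tag{5}$$

For an open set $E\subset S$, let $|\partial E|$ be the $(n-2)$-dimensional Hausdorff measure of its boundary, divided by the area of $S$. The spherical isoperimetric inequality states that $|\partial E|\ge\rho(t)$ if $\sigma(E)=V(t)$ and $0<t\le\pi/2$ (Burago and Zalgaller, 1988). Since $\rho/V$ is nonincreasing, it follows that

$$|\partial E|\ge\frac{\rho(s)}{V(s)}\,\sigma(E)\qquad\text{if }\ \sigma(E)\le V(s),\quad 0<s\le\pi/2. \tag{6}$$

**Lemma 3.1.** *Let $\theta:S\to\mathbb R$ be 1-Lipschitz, and put*

$$\Omega=\{\theta<d\},\qquad Q=\sum_{u\in U}\Pr\big(\Gamma(u,v)\text{ meets }\Omega\big).$$

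*If $0<\varepsilon\le1/8$ and $Q\le\varepsilon/2100$, then*

$$A(\alpha):=\frac{\sigma(\Omega\cap\{\theta<\alpha\})}{V(\alpha)}<\varepsilon\qquad\text{for all }0<\alpha\le\pi/2. \tag{7}$$

**Proof:** Formula (5) gives

$$\sigma(\Omega\cap\{d\le t\})\le Q\,V(t)\qquad(t>0). \tag{8}$$

In particular, $A(\pi/2)\le Q$. Suppose that $A(\alpha)\ge\varepsilon$ for some $\alpha<\pi/2$. We carry this lower bound to larger angles until it contradicts the bound at $\pi/2$.

*Step 1: the next angle.* Define $g\in(0,\alpha)$ by $V(\alpha-g)=V(\alpha)/8$, and put $W(t)=V(t-g)$. By log-concavity, $W/V$ is nondecreasing on $(0,\infty)$. Let $\alpha'$ be the largest $t\le\pi/2$ with $W(t)\le V(t)/2$. Then $\alpha'>\alpha$ and

$$V(t-g)\ge\tfrac18V(t)\quad(t\ge\alpha),\qquad V(t-g)\le\tfrac12V(t)\quad(t\le\alpha'). \tag{9}$$

*Step 2: a function whose sublevel sets stay inside $\Omega$.* Put $h=d-\theta$, so that $\Omega=\{h>0\}$. On $\Omega$ define

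$$\Theta=\theta+\psi(h),\qquad \psi(h)=\begin{cases}2g\log_2(g/h),&0<h<g,\\ 0,&h\ge g.\end{cases}$$

This function is locally Lipschitz and tends to $+\infty$ at $\partial\Omega$.

Along each arc, $d$ increases at unit speed. Hence $h$ is nondecreasing there, with derivative $h'=1-\nabla\theta\cdot\nabla d\ge0$ almost everywhere.

On $\{0<h<g\}$ put $\kappa=-\psi'(h)=2g/(h\ln2)$. Then $\nabla\Theta=(1+\kappa)\nabla\theta-\kappa\nabla d$. Since $|\nabla\theta|\le1$ and $|\nabla d|=1$,

$$|\nabla\Theta|^2\le(1+\kappa)^2+\kappa^2-2\kappa(1+\kappa)\nabla\theta\cdot\nabla d=1+2\kappa(1+\kappa)h'.$$

Also $\kappa(1+\kappa)\le12g^2/h^2$ on this set, while $\Theta=\theta$ on $\{h\ge g\}$. Therefore, almost everywhere on $\Omega$,

$$|\nabla\Theta|\le1+J,\qquad J:=\frac{12g^2}{h^2}\,h'\,\mathbf 1_{\{0<h<g\}}. \tag{10}$$

*Step 3: the excess gradient is controlled by $Q$.* Consider a point with $0<h<g$ and $\alpha\le\Theta\le\alpha'$, and let $j=\lfloor\psi(h)/g\rfloor$. Then

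$$d+g=\Theta-\psi(h)+h+g\le\Theta+(2-j)g.$$

By (9), the ratio $V(\Theta+(2-j)g)/V(\Theta)$ is at most $64$ for $j=0$, at most $8$ for $j=1$, and at most $2^{2-j}$ for $j\ge2$. In every case it is at most

$$64\cdot2^{-j}\le128\cdot 2^{-\psi(h)/g}=128\,h^2/g^2.$$

Since $\rho$ is nondecreasing, $\rho(d)\le V(d+g)/g$. Using also $W(\Theta)\ge V(\Theta)/8$, we obtain

$$\frac{J\,\rho(d)}{W(\Theta)}\le 12\cdot128\cdot8\,\frac{h'}{g}=12288\,\frac{h'}g.$$

The integral of $h'\mathbf 1_{\{0<h<g\}}$ along an arc is at most $g$, because $h$ is monotone. It is zero if the arc misses $\Omega$. Thus (5) gives

$$\int_{\{\alpha\le\Theta<\alpha'\}}\frac{J}{W(\Theta)}\,d\sigma\le12288\,Q. \tag{11}$$

*Step 4: isoperimetric growth.* For $t\in[\alpha,\alpha']$ put

$$E_t=\{y\in\Omega:\Theta(y)<t\},\qquad \mu(t)=\sigma(E_t),\qquad z(t)=\mu(t)/W(t).$$

A point of $\Omega\cap\{\theta<\alpha\}$ outside $E_\alpha$ has $h<g$, and hence $d<\alpha+g$. By (8) and (9), these points have measure at most $8QV(\alpha)$. Consequently

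$$z(\alpha)\ge8\varepsilon-64Q.$$

Let $s$ be the supremum of the $t\in[\alpha,\alpha']$ with $z(t)\ge1$, and let $s=\alpha$ if there are none. Since $\mu$ is nondecreasing and $W$ is continuous,

$$z(s)\ge\min\{1,z(\alpha)\}\ge8\varepsilon-64Q.$$

For $s<t\le\alpha'$ we have $\mu(t)<V(t-g)$, so (6) gives $|\partial E_t|\ge\mu(t)W'(t)/W(t)$. Moreover, $\partial E_t\subset\{\Theta=t\}$, because $\Theta$ tends to infinity at $\partial\Omega$. The coarea formula and (10) now give

$$\int_s^{\alpha'}\frac{\mu W'}{W^2}\,dt\le\int_s^{\alpha'}\frac{|\partial E_t|}{W(t)}\,dt\le\int_{\{s\le\Theta<\alpha'\}}\frac{1+J}{W(\Theta)}\,d\sigma.$$

On the other hand, Fubini's theorem gives

$$z(\alpha')-z(s)=\int_{\{s\le\Theta<\alpha'\}}\frac{d\sigma}{W(\Theta)}-\int_s^{\alpha'}\frac{\mu W'}{W^2}\,dt.$$

Combining these relations with (11),

$$z(\alpha')\ge z(s)-12288\,Q\ge8\varepsilon-12352\,Q\ge2\varepsilon.$$

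Since $\theta\le\Theta$, it follows that

$$A(\alpha')\ge2\varepsilon\,W(\alpha')/V(\alpha'). \tag{12}$$

*Step 5: iteration.* If $\alpha'=\pi/2$, then (9) and (12) give $A(\pi/2)\ge\varepsilon/4>Q$, which is impossible. Hence $\alpha'<\pi/2$, so $W(\alpha')/V(\alpha')=1/2$ and $A(\alpha')\ge\varepsilon$.

The construction can therefore be repeated indefinitely. It produces increasing angles $\alpha_i<\pi/2$ and numbers $g_i$ with

$$\frac{V(\alpha_i-g_i)}{V(\alpha_i)}=\frac18,\qquad \frac{V(\alpha_{i+1}-g_i)}{V(\alpha_{i+1})}=\frac12.$$

The angles converge to a positive limit. The $g_i$ also converge, since $g_i$ is a continuous function of $\alpha_i$. The two ratios must then have the same limit, a contradiction. □

**Theorem 3.1.** *Let $R\subset\mathbb R^n$ be closed and convex. Let $U$ be a finite set of unit vectors, three of which sum to zero, and let $\beta>0$. Define $T$ and $Z_u$ as above. If $0<\varepsilon\le1/8$ and*

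$$\sum_{u\in U}\Pr(Z_u\notin R)\le\frac{\varepsilon}{2100}, \tag{13}$$

*then:*

(i) *$R$ contains the ball of radius $\beta$ about the origin;*

(ii) *every spherical noise $\xi$ satisfies*

$$\Pr(\xi\in T\setminus R)\le\varepsilon\,\Pr(\xi_1>\beta). \tag{14}$$

**Proof:** (i) Suppose not. Then $R\subset\{y:w^Ty\le b\}$ for some unit vector $w$ and some $b<\beta$. If $w\in U$, then $Z_w$ is always infeasible, contrary to (13).

If $w\notin U$, let $\theta$ be the geodesic distance to $w$. When $\Gamma(u,v)$ meets $\Omega$, the segment from $\beta u$ to $Z_u$ contains a point $y$ with $w^Ty>\beta$. Since $w^T(\beta u)\le\beta$, this forces $w^TZ_u>\beta$, so $Z_u\notin R$. Hence $Q\le\varepsilon/2100$. But $\Omega$ is a neighborhood of $w$, so $A(\alpha)=1$ for small $\alpha$. This contradicts Lemma 3.1.

(ii) By (i), the polar set $R^\circ=\{a:a^Ty\le1\text{ on }R\}$ lies in the ball of radius $1/\beta$. For $y\in S$ define

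$$\theta(y)=\min_{a\in R^\circ}\arccos(\beta a^Ty).$$

Each function in this minimum is the geodesic distance from $(y,0)$ to the point $(\beta a,\sqrt{1-\beta^2|a|^2})$ on the unit sphere of $\mathbb R^{n+1}$. Thus $\theta$ is 1-Lipschitz. By the bipolar theorem, for $0\le t<\pi/2$,

$$\beta y/\cos t\notin R\iff\theta(y)<t. \tag{15}$$

If $Z_u\in R$, the whole segment from $\beta u$ to $Z_u$ lies in $R$. By (15), the arc $\Gamma(u,v)$ then misses $\Omega$. Hence $Q\le\varepsilon/2100$, and Lemma 3.1 applies.

Fix $r>\beta$ and put $\alpha=\arccos(\beta/r)$. The condition $ry\in T\setminus R$ is equivalent to $\theta(y)<\alpha\le d(y)$. By (7),

$$\sigma\{y:ry\in T\setminus R\}\le\varepsilon V(\alpha)=\varepsilon\,\sigma\{y:ry_1>\beta\}.$$

For $r\le\beta$ the set on the left is empty. Integrating against the law of $|\xi|$ proves (14). □

Two remarks are in order.

(i) Condition (13) does not involve the noise, and it can be tested with pass/fail information alone.

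(ii) No bound on the number of facets or on the curvature of $R$ is assumed. In particular, (14) controls the combined effect of arbitrarily many unseen constraints, each of which might be negligible by itself.

## 4. A search technique for the failure probability

Fix $0<\varepsilon\le1/4$ and $0<\eta\le1/2$. Given a model $P$ with $k$ inequalities and a point $x$, compute $\beta$ from (2). Let $U$ consist of the normals of $P$ and three fixed unit vectors with zero sum.

If $\beta>0$, a *sweep* performs the following independent trials for each $u\in U$:

(a) Carry out the tangential search and simulate $x+Z_u$.

(b) Draw $\xi$ conditionally on $u^T\xi>\beta$, and simulate $x+\xi$ if it lies in $P$. Omit this trial if $\Psi(\beta)=0$.

If $\beta\le0$, a sweep draws one unconditioned $\xi$ and simulates $x+\xi$ if it lies in $P$.

A sweep uses at most $2(k+3)$ simulations. Every simulated point lies in $P$, since $x+T\subset P$.

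A *test* of $(P,x)$ consists of

$$N_k=\left\lceil\frac{4200}{\varepsilon}\ln\frac{k(k+1)}{\eta}\right\rceil \tag{16}$$

independent sweeps. It is interrupted at the first infeasible point, and it *passes* if there is none. Call $(P,x)$ *accurate* if

$$\delta_R(x)\le(1+\varepsilon)\,\delta_P(x) \tag{17}$$

and, when $\beta>0$, the ball of radius $\beta$ about $x$ lies in $R$.

**Lemma 4.1.** *Let $R$ be closed and convex, and let $P$ be any model with $k$ inequalities, not necessarily containing $R$. If $(P,x)$ is not accurate, its test passes with probability at most $\eta/(k(k+1))$.*

**Proof:** Let $q$ be the sum, over the trials of one sweep, of the probabilities of finding an infeasible point. The test passes with probability at most $e^{-qN_k}$. It is therefore enough to show that $q\le\varepsilon/4200$ implies accuracy. Take $x=0$.

If $\beta\le0$, then $\delta_P(0)\ge1/2$ and $\Pr(\xi\in P\setminus R)=q$, which gives (17).

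If $\beta>0$, Theorem 3.1 applies with $\varepsilon/2$ and gives the inclusion of the ball. A point outside $T$ satisfies $u^Ty>\beta$ for some $u\in U$. Hence

$$\Pr(\xi\in P\setminus R)\le\Pr(\xi\in T\setminus R)+\sum_{u\in U}\Pr(\xi\in P\setminus R,\ u^T\xi>\beta)\le\Big(\frac\varepsilon2+q\Big)\Psi(\beta).$$

By (3), this is at most $\varepsilon\delta_P(0)$. □

The search technique at a nominal point $x^0$ starts with the one known inequality as its model. It tests $(P,x^0)$ and stops if the test passes. Otherwise it adds the returned inequality to the model and tests again.

**Theorem 4.1.** *Let $R$ be closed and convex, and let $\xi$ be a given spherical noise.*

(i) *Except on an event of probability at most $\eta$, any model at which the technique stops satisfies*

$$\delta_P(x^0)\le\delta_R(x^0)\le(1+\varepsilon)\,\delta_P(x^0), \tag{18}$$

*and also $\beta=\beta_R(x^0)$ if $x^0$ is interior to $R$.*

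(ii) *If $R$ is $m$-polyhedral, the technique always stops, and the number of simulations is at most*

$$m(m+7)N_m=O\big(m^2\varepsilon^{-1}\log(m/\eta)\big). \tag{19}$$

**Proof:** At most one test is made for each $k$. Apply Lemma 4.1 conditionally on the preceding history. The probability that some inaccurate pair passes is at most $\sum_{k\ge1}\eta/(k(k+1))=\eta$. Every model contains $R$, so $\delta_P\le\delta_R$, and $\beta\ge\beta_R(x^0)>0$ when $x^0$ is interior. Accuracy gives the reverse bounds, which proves (i).

Every returned inequality fails at a point of the current model, so it is new. In the $m$-polyhedral case this implies $k\le m$. Summing $2(k+3)N_k$ over $k\le m$ gives (19). □

The law of $\xi$ enters only through trial (b). For a bounded region this dependence can be removed. Suppose that $R$ lies in the open ball of known radius $L$ about $x^0$, and replace (b) by the following trial.

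(b′) Draw a uniform unit vector $v\perp u$, and simulate every vertex of the polygon

$$P\cap\{x^0+su+tv:\ |s|\le L,\ 0\le t\le L\}.$$

**Theorem 4.2.** *Let $R$ be $m$-polyhedral, with $x^0$ in its interior and $L$ as above. The modified technique uses $O(m^3\varepsilon^{-1}\log(m/\eta))$ simulations. With probability at least $1-\eta$, its model satisfies (18) simultaneously for all spherical noises.*

**Proof:** Each polygon has at most $k+4$ vertices, so a sweep uses at most $(k+3)(k+5)$ simulations. As before, $k\le m$, and the cost follows.

If all vertices are feasible, the polygon lies in $R$. It then has no point at distance $L$ from $x^0$. By convexity, it is the whole intersection of $P$ with the half-plane $\{x^0+su+tv:t\ge0\}$.

Write an arbitrary spherical noise as $\xi=su+tv$ with $t\ge0$ and $v\perp u$ a unit vector. Then $v$ is uniform and independent of $(s,t)$. If $q_u$ is the probability that (b′) finds an infeasible vertex, it follows that

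$$\Pr(x^0+\xi\in P\setminus R,\ u^T\xi>\beta)\le q_u\Psi(\beta).$$

The number $q$ in the proof of Lemma 4.1 is now independent of the noise. That proof shows that $q\le\varepsilon/4200$ implies (17) for every spherical noise. The union bound of Theorem 4.1 completes the argument. □

Thus one model describes the failure probability at $x^0$ for every multiple of the covariance matrix and every radial law. The cost does not depend on $L$.

## 5. Design centering using the tangential searches

Let $X$ be a known nonempty compact set of admissible nominal points, and return to trials (a) and (b). Before each test, choose $x\in X$ such that

$$\delta_P(x)\le(1+\varepsilon)\min_{z\in X}\delta_P(z). \tag{20}$$

This step uses only the model and costs no simulations. For normal noise and convex $X$ it is a convex optimization problem, because $1-\delta_P$ is log-concave (Prékopa, 1973).

**Theorem 5.1.** *Let $R$ be closed and convex, and let $\xi$ be a given spherical noise. Except on an event of probability at most $\eta$, any point $x$ at which the technique stops satisfies*

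$$\delta_R(x)\le(1+\varepsilon)^2\min_{z\in X}\delta_R(z). \tag{21}$$

*If $R$ is $m$-polyhedral, the technique always stops within the number of simulations in (19).*

**Proof:** The union bound and the count in Theorem 4.1 remain valid when $x$ changes between tests. An accurate final pair satisfies (17) and (20). Since $R\subset P$, we also have $\delta_P(z)\le\delta_R(z)$ for all $z$. These three inequalities give (21). □

One may instead choose $x$ to maximize $\beta$ in (2). If $X$ meets the interior of $R$, the same argument shows that an accurate final pair solves exactly the max–min problem $\max_x\beta_R(x)$ considered by Antreich et al. (1994) and Hassan (2003).

On a curved boundary the simulator can return infinitely many inequalities, and a margin is needed to ensure termination. Suppose that the origin is interior to $R$ and that $R\subset\{|y|<L\}$ for a known $L\ge1$. Take $X=\{|x|\le L\}$ and fix $0<t<1$.

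Write each inequality that the simulator can return as $a^Ty\le1$. Let $M$ be the largest number of such vectors $a$ whose pairwise distances exceed $t/L$. This packing number is finite because $|a|\le1/\beta_R(0)$. Make two changes to the technique:

- Store every inequality, including the first, as $a^Ty\le1-t$.
- Replace each trial point $y$ with $|y|>L$ by $Ly/|y|$.

**Theorem 5.2.** *Under these assumptions, the modified technique stops after at most $M(M+7)N_M$ simulations. With probability at least $1-\eta$,*

$$\delta_R(x)\le(1+\varepsilon)^2\inf_{z\in R}\Pr\Big(z+\frac{\xi}{1-t}\notin R\Big). \tag{22}$$

*For standard normal noise and $t=\varepsilon/(4L^2)$, inequality (22) implies*

$$\delta_R(x)\le e^{3\varepsilon}\inf_{z\in\mathbb R^n}\delta_R(z).$$

**Proof:** The second change replaces an infeasible point by another infeasible point, so Lemma 4.1 still applies. Since $0\in P$, every simulated point $y$ lies in $P$ and has $|y|\le L$.

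A newly returned vector $a$ satisfies $a^Ty>1$, whereas each stored vector $a_i$ satisfies $a_i^Ty\le1-t$. Hence $|a-a_i|>t/L$. At most $M$ inequalities are therefore stored, which gives the cost.

Every model contains $(1-t)R$. For $z\in R$ we have $(1-t)z\in X$ and

$$\delta_P((1-t)z)\le\Pr\big(z+\xi/(1-t)\notin R\big).$$

Together with (17) and (20), this proves (22).

For standard normal noise, the density of $|\xi|$ is $c_ns^{n-1}e^{-s^2/2}$ and its tail is at least $c_ns^{n-2}e^{-s^2/2}$. Its hazard rate at $s$ is thus at most $s$. For $0\le r\le2L$ it follows that

$$\Pr(|\xi|>(1-t)r)\le e^{4tL^2}\Pr(|\xi|>r).$$

Every ray from $z\in R$ leaves $R$ within distance $2L$. Averaging over directions gives

$$\Pr\big(z+\xi/(1-t)\notin R\big)\le e^{\varepsilon}\delta_R(z).$$

Finally, projecting a nominal point onto $R$ does not increase its distance from any point of $R$, so it cannot decrease the yield. The infimum of $\delta_R$ over $R$ therefore equals its infimum over $\mathbb R^n$. □

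For example, suppose that $R$ is defined by $m$ convex differentiable specifications, each depending on at most $\ell$ unknown linear combinations of the parameters, and that the simulator returns linearizations. The vectors $a$ then lie in $m$ subspaces of dimension at most $\ell$. Comparing volumes gives

$$M\le m\Big(1+\frac{2L}{t\,\beta_R(0)}\Big)^{\ell}.$$

For a general convex region, $M$ can be exponential in $n$.

## 6. Examples

### 6.1. A hidden worst-case point

Let $0<\varphi<\pi/3$ and $\cos\varphi<b<1$. Take $x^0=0$ and the planar region

$$y_1\cos\varphi\pm y_2\sin\varphi\le1,\qquad y_1\le b.$$

The boundary points $(\cos\varphi,\pm\sin\varphi)$ are strict local minimizers of the distance to the origin. The global minimizer $(b,0)$ lies on an edge that a line search from the origin in a random direction meets with probability less than $\varphi/\pi$. For normal noise with variance tending to zero, a model that omits this edge underestimates the failure probability by an unbounded factor.

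Suppose that only the first two inequalities are known, and take the three fixed vectors to be $(-1,0)$ and $(1/2,\pm\sqrt3/2)$. The tangential search from either local minimizer ends at the infeasible point $(1/\cos\varphi,0)$ with probability $1/2$. One sweep therefore finds the missing edge with probability at least $3/4$, however small $\varphi$ is.

### 6.2. Limits of any search technique

The following bounds use the familiar device of hiding a random constraint (compare Brieden et al., 2001).

**Proposition 6.1.** *Consider a randomized method that uses at most $N$ simulations and, with probability at least $2/3$, returns $\hat\delta$ with $\hat\delta\le\delta_R(0)\le\frac54\hat\delta$.*

(i) *If it works for all planar regions with at most $m$ inequalities, $m\ge4$, and normal noise of every variance, then $N\ge(m-1)/3$.*

(ii) *Let $0<\delta<1/4$. If it works in every dimension, under standard normal noise, for all convex regions with $\delta\le\delta_R(0)\le3\delta$, then $N\ge1/(9\delta)$.*

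(iii) *Let $1<p\le\infty$, $p\ne2$, and let $n$ be a power of $4$. If it works for all regions in $\mathbb R^n$ with at most $4n+1$ inequalities when $\xi$ is uniform on the unit $l_p$ ball, then $N\ge\frac13\exp(n^c/10)$, where $c>0$ depends only on $p$.*

**Proof:** In each case we give a region $R_0$ and one random extra inequality. Adding it raises the failure probability above $\frac54\delta_{R_0}(0)$, yet each fixed point of $R_0$ violates it with probability at most $\pi_0$. Outside $R_0$, let the simulator answer as it does for $R_0$. The runs with and without the extra inequality then differ with probability at most $N\pi_0$. No answer is correct for both regions, so $N\ge1/(3\pi_0)$.

(i) Let $R_0$ be a regular $(m-1)$-gon circumscribed about the unit circle. Cut off a uniformly chosen corner by a line perpendicular to its direction, at distance slightly less than one from the origin. The possible removed triangles are disjoint, so $\pi_0=1/(m-1)$. As the variance tends to zero, the ratio of the two failure probabilities tends to infinity.

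(ii) Let $R_0$ be the centered ball of radius $r_n$ with failure probability $\delta$. Add $w^Ty\le s$, where $w$ is uniform on $S$ and $\Psi(s)=2\delta$. The new failure probability lies in $[2\delta,3\delta]$. Since $r_n/\sqrt n\to1$, we have $\Pr(r_nw_1>s)\to2\delta$. Thus $\pi_0=3\delta$ is admissible for large $n$.

(iii) Let $1/p+1/q=1$, and let $H$ be an $n\times n$ Hadamard matrix. Put

$$R_0=\{y:\|y\|_\infty\le1,\ \|Hy\|_\infty\le n^{1/q}\}.$$

This region contains the unit $l_p$ ball, so $\delta_{R_0}(0)=0$. Its points satisfy $|y|^2\le\min(n,n^{2/q})$.

Divide the coordinates into $s$ equal blocks, with $s=n$ if $p>2$ and $s=\sqrt n$ if $p<2$. Independently in each block, give one uniformly chosen coordinate of $a$ the value $\pm s^{-1/q}$ with a random sign, and set the others to zero. Then $\|a\|_q=1$, so adding $a^Ty\le1/2$ makes the failure probability positive.

For $y\in R_0$, the quantity $a^Ty$ is a sum of independent centered terms. Each term is bounded by $s^{-1/q}$, and the total variance is $s^{1-2/q}|y|^2/n$. Both numbers are at most $n^{-c}$, where $c=\min\{1/(2q),\,|1/2-1/q|\}$. Bernstein's inequality gives

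$$\Pr(a^Ty>1/2)\le\exp\Big(-\frac{1/8}{n^{-c}+n^{-c}/6}\Big)\le\exp(-n^c/10).\qquad\square$$

## 7. Conclusions

For a convex feasible region and elliptically contoured variations, tangential boundary searches bound the failure probability that a polyhedral model overlooks. The cost of the resulting test depends on the size of the model, and not on the dimension or the rarity of failure. For a region with $m$ hidden inequalities, the test gives the failure probability and a nearly optimal design center with $O(m^2\varepsilon^{-1}\log(m/\eta))$ simulations. For nonlinear regions the test remains valid, and a margin ensures termination when the region is bounded.

The constants have not been optimized, and no numerical experiments are reported. The bounds count simulations and exclude the arithmetic needed for (20). The optimal dependence on $m$ lies between linear and, up to a logarithm, quadratic, and is left open.

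## Nomenclature

| Symbol | Meaning |
|---|---|
| $R$, $P$ | Feasible region and polyhedral model |
| $T$ | Polyhedron circumscribed about the ball of radius $\beta$ |
| $\beta_R$, $\beta$ | Normed distances for the region and the model |
| $\delta_K$ | Probability of falling outside $K$ |
| $\Psi$ | One-dimensional tail of the noise |
| $Z_u$ | End point of a tangential search |
| $V$ | Measure of a spherical cap |
| $\varepsilon$, $\eta$ | Relative accuracy and error probability |
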